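# Honest posterior error bars under a polished tail condition: a sharp limit to adaptation

Claude

*Autonomous unpublished manuscript*

Szabó, van der Vaart and van Zanten (2015a) gave an encouraging answer to an old question about Bayesian uncertainty quantification. Nonparametric credible sets may fail to cover [Cox (1993), Freedman (1999)], and undersmoothing, which repairs them [Knapik, van der Vaart and van Zanten (2011)], needs information on the regularity. Yet inflated empirical Bayes $L_2$-balls are honest and adaptive over functions with a polished tail, and so are hierarchical Bayes balls [Szabó, van der Vaart and van Zanten (2015b)]. In his discussion, Ghosal (2015) asked for bands, which can be drawn. He proved their coverage for known regularity, pointed out the use of bands for the derivative in locating a mode, and raised the adaptive problem under a polished tail condition.

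Much has been learned since about particular priors. Yoo and Ghosal (2016) and Yang, Bhattacharya and Pati (2017) treat Gaussian priors with deterministic tuning. Szabó (2014) and Sniekers and van der Vaart (2020) treat adaptive Gaussian priors under further conditions on the truth, and Yoo and van der Vaart (2017) tune the prior by Lepski's method. Ray (2017), Castillo and Ročková (2021) and Ročková and Rousseau (2021) construct adaptive bands from sparse priors under self-similarity.

Here we ask what an arbitrary prior can achieve with the band usually plotted, the posterior mean plus or minus a multiple of the pointwise posterior standard deviation. We work in the white noise model, with $\alpha$-Hölder functions whose tails are polished in the supremum norm. On this class a simple frequentist band is honest and adapts to every regularity $\beta>\alpha$.

We show that posterior error bars cannot match it. Suppose that the prior is supported on an $\alpha$-Hölder ball, and that the bars are honest for every polished tail constant and have nearly minimax width. Then they cannot adapt to any $\beta<2\alpha$. For $\alpha\ge1/4$ this is sharp, since a suitable sequence of priors adapts to all $\beta\ge2\alpha$. Under self-similarity the obstruction disappears.

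Let us first formulate the problem. The data $D_n$ follow $dY(t)=f(t)\,dt+n^{-1/2}dW(t)$, with $f$ continuous and periodic on $[0,1]$. Let $\psi_{ji}$, $j\ge0$, $1\le i\le2^j$, be the periodized Meyer wavelets, with the constant function added to level $0$. We observe $Y_{ji}=\theta_{ji}+n^{-1/2}\varepsilon_{ji}$, where $\theta_{ji}=\int f\psi_{ji}$ and the $\varepsilon_{ji}$ are independent standard normal. Put $|f|_j=2^{j/2}\max_i|\theta_{ji}|$. We use the standard bounds
$$
\|f\|_\infty\lesssim\sum_j|f|_j,\qquad \|\psi_{ji}\|_1\lesssim2^{-j/2},\qquad \sum_{j\ge1}4^j\sum_i\theta_{ji}^2\lesssim\|f'\|_2^2,
$$
and, for large $j$ and uniformly in $t$,
$$
\sum_i\psi_{ji}(t)^2\asymp2^j.\tag{1}
$$
For the lower bound in (1), note that $\sum_m\psi(t-m)^2$ is the mean square over $\omega$ of $\sum_m\hat\psi(\omega+2\pi m)e^{2\pi\mathrm imt}$. This function is continuous and has modulus one at $\omega=4\pi/3$.

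Let $B(\beta,R)=\{f:|f|_j\le R2^{-j\beta}\text{ for all }j\}$ and $\epsilon_{n,\beta}=n^{-\beta/(2\beta+1)}$. Call $f$ *polished* with constant $L$ if
$$
\sum_{l\ge j}|f|_l\le L|f|_j\qquad\text{for all }j.\tag{2}
$$
This is a supremum norm version of the polished tail condition. Fix $\alpha,R>0$, and let $\Theta_L$ consist of the functions in $B(\alpha,R)$ that satisfy (2).

Throughout, $\ell=\log n$, and $k=2^J$ is the largest power of two not exceeding $n^{1/(2\alpha+1)}$. Thus $\epsilon_{n,\alpha}\asymp k^{-\alpha}\asymp\sqrt{k/n}$. The phrase "with high probability" means with probability tending to one, uniformly over the class at hand.

For a prior $\Pi_n$, which may depend on $n$ but not on the data, put $\hat f(t)=\mathrm E(f(t)|D_n)$ and $\sigma^2(t)=\operatorname{var}(f(t)|D_n)$. Given an inflation factor $m_n\ge1$, consider
$$
\mathcal C_n=\{f:|f(t)-\hat f(t)|\le m_n\sigma(t)\text{ for all }t\}.
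$$
Following Ghosal (2015), we seek $m_n=n^{o(1)}$ such that, for every $L$ and with high probability:

(i) $\Pi_n(\mathcal C_n|D_n)\ge1-o(1)$, for $f_0\in\Theta_L$;

(ii) $f_0\in\mathcal C_n$, for $f_0\in\Theta_L$;

(iii)$_\beta$ the width $2m_n\sup_t\sigma(t)$ is at most $n^{o(1)}\epsilon_{n,\beta}$, for $f_0\in\Theta_L\cap B(\beta,R)$.

A frequentist obtains coverage and adaptive width easily, by the argument of Picard and Tribouley (2000) and Giné and Nickl (2010). Let $\hat J$ be the first level with $\max_i|Y_{ji}|\le2\ell/\sqrt n$, and let $\tilde f$ be the projection estimator on the lower levels. Suppose that $|\varepsilon_{ji}|\le\ell$ whenever $2^j\le n$. Then $|f_0|_{\hat J}\le3\ell(2^{\hat J}/n)^{1/2}$, so (2) gives
$$
\|\tilde f-f_0\|_\infty\lesssim(1+L)\,\ell\,(2^{\hat J}/n)^{1/2}.
$$
Also $2^{\hat J}\lesssim n^{1/(2\beta+1)}$ on $B(\beta,R)$. Hence $\tilde f\pm\ell^2(2^{\hat J}/n)^{1/2}$ is honest on every $\Theta_L$ and adapts to every $\beta\ge\alpha$.

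To state what a posterior can do, we measure its accuracy by
$$
\rho_n(f_0)^2=\sup_t\mathrm E\big(|f(t)-f_0(t)|^2\,\big|\,D_n\big).
$$
Whenever $\mathcal C_n$ covers $f_0$, its width is at least $\rho_n(f_0)$.

**Theorem 1.** *Let $0<s\le\alpha\le\beta<2s$. Let $f_*\in B(\alpha,R/4)$ be any polished function with $\inf_j2^{j\beta}|f_*|_j>0$. There is a constant $L$ with the following property.*

*Let $\Pi_n$ be any priors such that $\rho_n(f_0)\le n^{o(1)}\epsilon_{n,\alpha}$ with high probability on $\Theta_L$, and such that one of the following holds:*

*(a) every $\Pi_n$ is supported on a fixed ball $B(s,R')$;*

*(b) $s=\alpha>1$, every $\Pi_n$ is supported on continuously differentiable periodic functions, and with high probability on $\Theta_L$,*
$$
\int\operatorname{var}(f'(t)|D_n)\,dt\le n^{-2(\alpha-1)/(2\alpha+1)+o(1)}.
$$

*Suppose that, for some $c>0$, $\rho_n(f_*)\le n^{-c}\epsilon_{n,\alpha}$ with $P_{f_*}$-probability tending to one. Then, for some $\kappa>0$,*
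$$
\inf_{f_0\in\Theta_L}\ \inf_t\ P_{f_0}\big\{|f_0(t)-\hat f(t)|\le n^\kappa\sigma(t)\big\}\to0.
$$

Thus a polynomial gain over the worst-case rate at a single such $f_*$ destroys even pointwise coverage, and inflation by a small power of $n$ does not restore it. By Chebyshev's inequality, the same is true of equal-tailed pointwise credible intervals of any fixed level. No independence, conjugacy or prior mass condition is assumed.

Condition (a) with $s=\alpha$ says that the prior respects the assumed regularity. Condition (b) does not confine the prior to any ball. It asks that the error bars for the derivative be no wider, on average, than the nonadaptive minimax rate.

A rough calculation explains the number $2s$. To have standard deviation $a$ at every point, the posterior needs total variance $na^2$ in units of the noise. In a ball of order $s$, only about $K=a^{-1/s}$ coordinates can carry it. This much variance makes the log marginal likelihood fluctuate by $na^2/\sqrt K$.

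Now add to $f_*$ a cusp of height $a$ and width $a^{1/\beta}$. Condition (2) then permits a hidden bump anywhere, so the bars must widen everywhere. But the cusp moves the log likelihood by only $na^{2+1/\beta}$. When $\beta<2s$ this is smaller than the fluctuation, and the cusp cannot control the width.

The first of the following lemmas makes this precise. Both concern the standardized model $y=x+\varepsilon$, with an arbitrary prior $\Pi$ on $\ell_2$ and posterior
$$
\nu_y(dx)\propto e^{\langle x,y\rangle-|x|^2/2}\,\Pi(dx).
$$
Let $Q$ be the projection on a set of $K$ coordinates, and let $v=Qv$. All these objects may depend on $n$. By total variance we mean the trace of a covariance matrix.

Adding independent $N(0,\tau)$ variables to $K$ coordinates of $\varepsilon$ changes its law by a Kullback–Leibler divergence of at most $K\tau^2/4$. For $\tau=o(K^{-1/2})$ the change therefore vanishes in total variation, as is familiar from signal detection [Ingster and Suslina (2003)].

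**Lemma 1.** *Let $\tau=o(K^{-1/2})$, $r_0\le r_1$, and*
$$
A_i=\{x:|x|\le r_i,\ |\langle x,v\rangle|\le G\},\qquad i=0,1.
$$
*Suppose that $\nu_\varepsilon(A_0)\ge1/2$ and $\nu_{v+\varepsilon}(A_1)\ge1/2$ with high probability. Then the total variance of $Qx$ under $\nu_{v+\varepsilon}(\cdot|A_1)$ is*
$$
O_P\big(r_0^2+r_1\tau^{-1/2}+(1+G)\tau^{-1}\big).
$$

The proof uses the classical expression of posterior moments as derivatives of the log marginal likelihood [see Brown (1971)]. Following a log-Laplace transform along a Brownian path is in the spirit of Eldan (2013).

**Proof.** Define
$$
F_0(y)=\log\int_{A_0}e^{\langle x,y\rangle-|x|^2/2}\,d\Pi,\qquad
F_1(y)=\log\int_{A_1}e^{\langle x,y+v\rangle-|x|^2/2}\,d\Pi.
$$
We have $|\langle x,v\rangle|\le G$ on both sets. Hence $\nu_y(A_0)\ge1/2$ implies $F_1(y)\le F_0(y)+G+\log2$, and $\nu_{y+v}(A_1)\ge1/2$ implies $F_0(y)\le F_1(y)+G+\log2$.

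Let $B_u$ be an independent standard Brownian motion in the range of $Q$, and put $y_u=\varepsilon+B_u$. Uniformly in $u\le\tau$, the law of $y_u$ is within $o(1)$ of that of $\varepsilon$. So, with high probability, $|F_1-F_0|\le G+\log2$ at both $y_0$ and $y_\tau$.

Condition on the remaining coordinates of $\varepsilon$. As a function of $Qy$, each $F_i$ is almost surely the log-Laplace transform of a finite nonzero measure on the ball of radius $r_i$. Its gradient has length at most $r_i$. Its Laplacian $V_i(y)\le r_i^2$ is the total variance of $Qx$ under the corresponding restricted posterior. Itô's formula gives
$$
(F_1-F_0)(y_\tau)-(F_1-F_0)(y_0)=M+\frac12\int_0^\tau\{V_1(y_u)-V_0(y_u)\}\,du,
$$
where $\mathrm EM^2\le4r_1^2\tau$. Therefore, with high probability,
$$
\frac1\tau\int_0^\tau V_1(y_u)\,du\le r_0^2+\frac{2|M|+4(G+\log2)}\tau .
$$
Let $U$ be independent and uniform on $[0,\tau]$. By Markov's inequality, $V_1(y_U)$ has the asserted order. So does $V_1(\varepsilon)$, since the laws of $y_U$ and $\varepsilon$ merge in total variation. $\square$

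The second lemma shows that the posterior variance of $Qx$ cannot come from rare, distant values.

**Lemma 2.** *Suppose that $r^{-2}=o(K^{-1/2})$ and that $\nu_{v+\varepsilon}(|Q(x-v)|\le r)\ge1/2$ with high probability. Then*
$$
\int e^{|Q(x-v)|/(4r)}\,d\nu_{v+\varepsilon}=O_P(1).
$$

**Proof.** Put $y=v+\varepsilon$ and $A=\{|Q(x-v)|\le r\}$. Let $u\sim N(0,r^{-2}Q)$ be independent of $y$, and set $H=\int e^{\langle x-v,u\rangle}d\nu_y$. The product
$$
H\,\nu_{y+u}(A)=\int_Ae^{\langle x-v,u\rangle}\,d\nu_y
$$
has expectation at most $e^{1/2}$, while $\nu_{y+u}(A)\ge1/2$ with high probability. Hence $H=O_P(1)$.

For large $M$, it follows that $P(H\le M|y)\ge3/4$ outside a set of $y$ of arbitrarily small probability. For every $x$, the event $\langle x-v,u\rangle\ge|Q(x-v)|/(4r)$ has probability at least $0.4$. So, outside that set,
$$
M\ge\mathrm E\big(H1\{H\le M\}\,\big|\,y\big)\ge0.15\int e^{|Q(x-v)|/(4r)}\,d\nu_y.\qquad\square
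$$

**Proof of Theorem 1.** Since $\beta<2s$, we can choose $\lambda$ with $\alpha/s<\lambda<2\alpha/\beta$. Then $1<\lambda<2$. Choose $\delta\in(0,\alpha)$ so small that
$$
\frac\lambda2+3\delta<\frac{\alpha-\delta}{\beta-\delta},\qquad\frac\lambda4+2\delta<\frac12.\tag{3}
$$

We first construct the cusp. Put $a_j=(R/4)k^{-\alpha}2^{(J-j)\delta}$ for $j\le J$ and $a_j=0$ for $j>J$. Let
$$
g=\sum_{j:\,a_j>2|f_*|_j}a_j2^{-j/2}\psi_{j1},\qquad f_1=f_*+g,\qquad b_j=\max(a_j,|f_*|_j).
$$
Then $b_j\le(R/4)2^{-j\alpha}$ and $b_j/2\le|f_1|_j\le3b_j/2$. If $f_*$ is polished with constant $L_*$, then $\sum_{l\ge j}b_l\le\{L_*+(1-2^{-\delta})^{-1}\}b_j$. With $L=8\{L_*+(1-2^{-\delta})^{-1}\}$, it follows that
$$
b_j/4\le|f|_j\le2b_j\text{ for all }j\quad\Longrightarrow\quad f\in\Theta_L.\tag{4}
$$
In particular $f_1\in\Theta_L$.

Because $|f_*|_j\gtrsim2^{-j\beta}$, every level present in $g$ satisfies $2^j\gtrsim k^{(\alpha-\delta)/(\beta-\delta)}$. Consequently
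$$
\|g\|_\infty\lesssim k^{-\alpha+\delta},\qquad\|g\|_1\lesssim k^{-\alpha+\delta-(\alpha-\delta)/(\beta-\delta)}.\tag{5}
$$

Next we show that the error bars are still narrow at $f_1$. Let $x$ and $v$ be the coefficient sequences of $\sqrt n(f-f_*)$ and $\sqrt n\,g$. The standardized data are $\varepsilon$ under $f_*$ and $v+\varepsilon$ under $f_1$. Let $Q$ retain the levels with $2^j\le k^\lambda$, so that $K\asymp k^\lambda$ and $Qv=v$. In Lemma 1 take
$$
\tau=K^{-1/2}/\ell,\qquad r_0=k^{(1-c)/2},\qquad r_1=k^{1/2+2\delta},\qquad G=nk^{-\alpha+2\delta}\|g\|_1.
$$

For any $f_0$, Fubini's theorem and Minkowski's inequality give
$$
\mathrm E\big(\|f-f_0\|_2^2\,\big|\,D_n\big)\le\rho_n(f_0)^2,\qquad
\mathrm E\big(\langle f-f_0,g\rangle^2\,\big|\,D_n\big)\le\rho_n(f_0)^2\|g\|_1^2.\tag{6}
$$
Applied at $f_*$, these bounds and Markov's inequality show that $\nu_\varepsilon(A_0)\to1$ in probability.

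Write $\nu=\nu_{v+\varepsilon}$. By (5), $|v|\le r_1/2$ and $|v|^2\le n\|g\|_\infty\|g\|_1\le G/2$ for large $n$. So (6), applied at $f_1$, gives with high probability
$$
\int|x-v|^2\,d\nu\le k^{1+o(1)},\qquad\nu(A_1^c)\le k^{-4\delta+o(1)}.\tag{7}
$$
Lemma 1 now bounds the total variance $V$ of $Qx$ under $\nu(\cdot|A_1)$:
$$
V=O_P\Big(k^{1-c}+\ell k^{1/2+2\delta+\lambda/4}+\ell k^{\lambda/2}+\ell k^{1+\lambda/2+3\delta-(\alpha-\delta)/(\beta-\delta)}\Big).
$$
By (3), all four exponents are smaller than one.

To remove the restriction to $A_1$, apply Lemma 2 with a suitable $r=k^{1/2+o(1)}$. This is allowed by (7) and because $\lambda<2$. It gives $\int|Q(x-v)|^4d\nu=O_P(k^{2+o(1)})$. The mean $\mu$ of $Qx$ under $\nu(\cdot|A_1)$ satisfies $|\mu-v|^2\le k^{1+o(1)}$, again by (7). The Cauchy–Schwarz inequality then yields
$$
\begin{aligned}
\int|Qx-\mu|^2\,d\nu&\le V+2\int_{A_1^c}|Q(x-v)|^2\,d\nu+2|\mu-v|^2\nu(A_1^c)\\
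&=V+O_P(k^{1-2\delta+o(1)}).
\end{aligned}
$$
Dividing by $n\asymp k^{2\alpha+1}$ bounds the contribution of the levels $2^j\le k^\lambda$ to $\int\sigma^2(t)\,dt$.

The higher levels contribute $O(k^{-2s\lambda})$ under (a). Under (b) they contribute at most $k^{-2\alpha-2(\lambda-1)+o(1)}$ with high probability. Since $s\lambda>\alpha$ and $\lambda>1$, there is $\omega>0$ such that the event
$$
E_n=\Big\{\int\sigma^2(t)\,dt\le k^{-2\alpha-3\omega}\Big\}
$$
has $P_{f_1}$-probability tending to one. By Fubini's theorem, some deterministic point $t_n$ satisfies $\mathrm E_{f_1}\{\sigma^2(t_n)1_{E_n}\}\le k^{-2\alpha-3\omega}$. Hence
$$
P_{f_1}\{\sigma(t_n)\le k^{-\alpha-\omega}\}\to1.\tag{8}
$$

Finally, we hide a bump at $t_n$, as in Low (1997). Let $h$ be $\sum_i\psi_{Ji}(t_n)\psi_{Ji}$ divided by its $L_2$-norm. Then $|h|_J\le\sqrt k$, and $h(t_n)\asymp\sqrt k$ by (1). For $0\le z\le1/\ell$, put $f^z=f_1+zh/\sqrt n$. These functions belong to $\Theta_L$ by (4), and their laws are uniformly within $o(1)$ of $P_{f_1}$ in total variation.

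As $z$ varies, $f^z(t_n)$ moves linearly through an interval of length of order $k^{-\alpha}/\ell$. Choose $\kappa>0$ with $n^\kappa\le k^{\omega/2}$ for large $n$. On the event in (8), the interval $\hat f(t_n)\pm n^\kappa\sigma(t_n)$ contains $f^z(t_n)$ for only a fraction $O(\ell k^{-\omega/2})$ of the values of $z$. The coverage averaged over $z$ therefore tends to zero, and so does its infimum. $\square$

It is natural to ask whether $2s$ is the true boundary. The next result shows that it is when $\alpha\ge1/4$, and that no power of $n$ is lost beyond it.

**Theorem 2.** *Let $\alpha\ge1/4$ and $0<s\le\alpha$. There are priors $\Pi_n$ on $B(s,4R)$ for which (i) and (ii) hold for every $L$, with $m_n=\ell^7$. With high probability, the width of $\mathcal C_n$ is $O(\ell^8\epsilon_{n,\alpha})$ on $B(\alpha,R)$, and is $O(\ell^8\epsilon_{n,\beta})$ on $B(\beta,R)$ for every $\beta\ge\max(2s,\alpha)$.*

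Combining this with Theorem 1, applied to a function with $|f_*|_j=(R/4)2^{-j\beta}$, gives the following.

**Corollary.** *Let $\alpha\ge1/4$ and $0<s\le\alpha<\beta$. There exist priors on a fixed Hölder ball of order $s$, and $m_n=n^{o(1)}$, satisfying (i), (ii), (iii)$_\alpha$ and (iii)$_\beta$ for every $L$, if and only if $\beta\ge2s$.*

For $s=\alpha$, and up to factors $n^{o(1)}$, the best width thus stays at $\epsilon_{n,\alpha}$ for $\alpha\le\beta<2\alpha$ and drops to $\epsilon_{n,\beta}$ at $\beta=2\alpha$. This reverses the picture for frequentist $L_2$-balls without tail conditions, which adapt up to $2\alpha$ and no further [Cai and Low (2006), Robins and van der Vaart (2006)]. Adaptation to all $\beta>\alpha$ is possible exactly when $s\le\alpha/2$. The prior must then allow functions only half as regular as the truth is known to be.

**Proof of Theorem 2.** We may assume that $s\ge\alpha/2$ and that $n$ is large. The prior lets a large coefficient at level $j$ switch on random signs at level $2j$. Write $x_{ji}=\sqrt n\,\theta_{ji}$ and $y_{ji}=\sqrt n\,Y_{ji}$, and denote true values by $x^0_{ji}$. Put
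$$
d_j=2^{-2sj},\qquad G_j=n2^{-j}d_j^2.
$$
Let $J_1$ be the least integer exceeding $J\alpha/(2s)$, and let $J_2$ be the largest $j$ with $G_j\ge\ell^4$. Then
$$
d_{J_1}\asymp k^{-\alpha},\qquad G_{J_2}\asymp\ell^4,\qquad J_2\le J<2\min(J_1,J_2).
$$

For $j\le J$, start with independent $x_{ji}$, each uniform on the multiples of $\ell$ of modulus at most $4R\sqrt n\,2^{-j(s+1/2)}$. Grid priors of this kind were used by Hoffmann, Rousseau and Schmidt-Hieber (2015). Let $T$ be the highest nonzero level not above $J_2$, with $T=0$ if there is none. Introduce switches $\iota_j\in\{0,1\}$ for $J_1\le j\le J_2$, a range that may be empty. The levels above $J$ are filled as follows.

- Level $2J_2+1$ has independent symmetric entries $\pm\sqrt{u_T}$, where $u_T=2^{T-2J_2}\ell^{-5}$.
- If $\iota_j=1$, level $2j$ has independent symmetric entries $\pm\sqrt{v_j}$, where $v_j=2^{-j}G_j\ell^{-5}$.
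- All other levels above $J$ vanish.

The nonzero ones have $|f|_{2J_2+1}\asymp\ell^{-5/2}(2^T/n)^{1/2}$ and $|f|_{2j}=\ell^{-5/2}d_j$, so $f\in B(s,4R)$. Also $u_T,v_j\lesssim\ell^{-5}$.

A level with $K$ entries $\pm\sqrt v$ has marginal likelihood ratio $\exp\sum_i\phi_v(y_i)$ against zero, where $\phi_v(y)=\log\cosh(\sqrt v\,y)-v/2$. Put $\Gamma(K,v)=K\,\mathrm E\phi_v(\varepsilon_1)$ and $C_j=\{|f|_j\ge3Rd_j\}$. We complete the prior by giving the grid coefficients and switches joint probability proportional to
$$
e^{-\Gamma(2^{2J_2+1},u_T)}\prod_{j:\,\iota_j=1}1_{C_j}\,e^{G_j/\ell-\Gamma(4^j,v_j)}.
$$
Let $\pi_j$ be the posterior of level $j$ under the plain grid prior. The posterior of the grid coefficients and switches is proportional to
$$
e^{\Delta'_T}\prod_{j\le J}\pi_j\prod_{j:\,\iota_j=1}1_{C_j}\,e^{G_j/\ell+\Delta_j},\tag{9}
$$
where $\Delta'_T$ and $\Delta_j$ are the corresponding sums $\sum_i\phi_v(y_i)-\Gamma(K,v)$.

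We first bound these sums. Let $S=\sum_i(x_i^0)^2$ at the level concerned. That level exceeds $J$, so $S\le R^2nK^{-2\alpha}\lesssim K$. The function $\phi_v$ is even and $0\le\phi_v''\le v$. The sum therefore has mean in $[0,vS/2]$ and, by the Gaussian Poincaré inequality, variance at most $v^2(K+S)$.

By Chebyshev's inequality, with high probability all $O(\ell)$ sums are within $\ell v\sqrt K$ of their means. With high probability we also have $|\varepsilon_{ji}|\le\ell/8$ for $j\le2J_2+1$. We work on these two events.

At level $2J_2+1$ we have $S\lesssim2^{J_2}G_{J_2}$, and so $\max_T|\Delta_T'|\to0$. Up to a factor $1+o(1)$, (9) is thus a product over levels. Furthermore, $\Delta_j\ge-G_j/\ell^4$.

If $f_0\in B(2s,R)$, then at level $2j$ we have $S\le R^2n2^{-8sj}\lesssim2^j$. Indeed,
$$
j(8s+1)\ge J(4\alpha+1/2)\ge J(2\alpha+1),
$$
which is the only use of $\alpha\ge1/4$. In this case $|\Delta_j|\lesssim G_j/\ell^4$.

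Under $\pi_j$, each coordinate has mass proportional to $e^{-(x-y)^2/2}$ on its grid, and some grid point lies within $\ell$ of $x^0$. Hence
$$
\pi_j(|x_{ji}-x^0_{ji}|\ge z)\lesssim e^{-z^2/8}\qquad(z\ge2\ell).\tag{10}
$$
If $|x^0_{ji}|\le\ell/8$, then also $\pi_j(x_{ji}\ne0)\lesssim e^{-\ell^2/4}$.

For $J_1\le j\le J_2$, the event $C_j$ says that $\max_i|x_{ji}|\ge3R\sqrt{G_j}$. A grid point of at least this modulus lies within $O(\sqrt{G_j})$ of $y_{j1}$, so $\pi_j(C_j)\ge e^{-O(G_j)}$. From (9) and (10) we draw three conclusions. Here and below, "negligible" means smaller than every power of $n$.

- Given $\iota_j=1$, we have $|f-f_0|_j\lesssim d_j$ outside negligible posterior mass.
- If $|f_0|_j\ge4Rd_j$, then $\pi_j(C_j)\to1$, and $\iota_j=1$ has posterior probability at least $1/2$.
- If $f_0\in B(2s,R)$, then $\pi_j(C_j)\lesssim2^je^{-R^2G_j/2}$, and $\iota_j=1$ has negligible posterior probability.

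Now put
$$
\zeta^2=2^T/n+\sum_j\iota_jd_j^2,\qquad e_n=\sum_j\min\{|f_0|_j,\ \ell(2^j/n)^{1/2}\}.
$$
Summing over levels gives $\|f-f_0\|_\infty\lesssim e_n+\zeta$ outside negligible posterior mass. Since $f$ is bounded and $\zeta^2\ge1/n$,
$$
\mathrm E\big(\|f-f_0\|_\infty^2\,\big|\,D_n\big)\lesssim e_n^2+\mathrm E(\zeta^2|D_n).\tag{11}
$$
Given the grid coefficients and switches, the signs are a posteriori independent, with variances $1-\tanh^2(\sqrt v\,y_i)\ge1/2$. So (1) gives
$$
\inf_t\sigma^2(t)\gtrsim\ell^{-5}\,\mathrm E(\zeta^2|D_n).\tag{12}
$$

We always have $\zeta\lesssim\epsilon_{n,\alpha}$, and $e_n\lesssim\ell\epsilon_{n,\beta}$ on $B(\beta,R)$. If $\beta\ge2s$, then outside negligible mass all switches are off, and every nonzero level $j\le J$ has $|f_0|_j\ge(\ell/8)(2^j/n)^{1/2}$. In that case $\zeta\le8e_n+n^{-1/2}$. The bounds on the width now follow from (11).

It remains to prove coverage for $f_0\in\Theta_L$. Let $j_*$ be the first level with $|f_0|_j<4\ell(2^j/n)^{1/2}$, and put $d=(2^{j_*}/n)^{1/2}$. Then $j_*\le J$, and (2) gives $e_n\lesssim\ell d$. We claim that
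$$
\mathrm E(\zeta^2|D_n)\gtrsim\ell^{-5}d^2.\tag{13}
$$
Outside negligible mass, all levels below $j_*$ are nonzero, so $T\ge\min(j_*-1,J_2)$. This proves (13) when $2^{j_*}\le\ell^52^{J_2}$.

Otherwise $d_{J_2}=o(d)$, while $d_{J_1}\gtrsim d$. Some $j\in[J_1,J_2]$ then has $d_j\asymp d$. As $j<j_*$, condition (2) gives
$$
|f_0|_j\ge|f_0|_{j_*-1}/L\ge2\ell d/L\ge4Rd_j.
$$
So $\iota_j=1$ with posterior probability at least $1/2$, and (13) holds again.

Together, (11)–(13) give $\mathrm E(\|f-f_0\|_\infty^2|D_n)\lesssim\ell^{12}\inf_t\sigma^2(t)$. With $m_n=\ell^7$, Jensen's inequality yields (ii), and Markov's inequality yields (i). $\square$

One attraction of the polished tail condition is that it does not mention the regularity. This is also the source of the difficulty above, since coarse levels need not reveal how rough the fine ones are. Under self-similarity they do reveal it, and a prior can use this.

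**Theorem 3.** *Let $0<\alpha<\bar\beta$ and $0<c_0\le R$. There are priors on $B(\alpha,2R)$, and $m_n=n^{o(1)}$, such that with high probability $\mathcal C_n$ has credibility $1-o(1)$, covers $f_0$ and has width at most $n^{o(1)}\epsilon_{n,\beta}$. This holds uniformly over $\beta\in[\alpha,\bar\beta]$ and all $f_0$ with*
$$
c_02^{-j\beta}\le|f_0|_j\le R2^{-j\beta}\qquad\text{for every }j.
$$

**Proof.** Let $U_j$ be the uniform distribution on $[-2R2^{-j(\alpha+1/2)},2R2^{-j(\alpha+1/2)}]$, and let $j_1=\lceil\sqrt\ell\rceil$. Draw the coefficients of level $j_1$ independently from $U_{j_1}$. Let $b$ be the point of $[\alpha,\bar\beta]$ nearest to $-j_1^{-1}\log_2|f|_{j_1}$. Draw the coefficients of the other levels with $2^j\le n^{1/(2b+1)}$ independently from $U_j$, and set the rest to zero.

If level $j_1$ is within a negative power of $n$ of its true value, then $b=\beta+o(1)$. Put $N=n^{1/(2\beta+1)}$. With prior probability at least $\exp(-Nn^{o(1)})$, all drawn coefficients are within $n^{-1/2}$ of their true values, and then $n\|f-f_0\|_2^2\le Nn^{o(1)}$. By Jensen's inequality on this event, the integrated likelihood ratio against $f_0$ is at least $\exp(-Nn^{o(1)})$ with high probability.

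If level $j_1$ is at Euclidean distance $z/\sqrt n$ from its true value, its factor in the likelihood ratio is at most $\exp(\sum_i\varepsilon_{j_1i}^2-z^2/4)$. The prior integral of the remaining factors has expectation one. Hence $z^2\le Nn^{o(1)}$ outside posterior mass $e^{-N}$. For such $z$ we have $b=\beta+o(1)$ and, since $2^{j_1}=n^{o(1)}$, also $|f-f_0|_{j_1}\le n^{o(1)}\epsilon_{n,\beta}$.

Given level $j_1$, the other drawn coefficients are a posteriori independent $N(Y_{ji},1/n)$ variables, truncated to intervals of length at least $4R/\sqrt n$ that contain the true values. Suppose that $|\varepsilon_{ji}|\le\ell$ at these levels. Their maximal error then has mean square $O(\ell^2/n)$. Their densities are $O(\ell\sqrt n)$, so their variances are at least of order $1/(n\ell^2)$. Using (1), we obtain
$$
\mathrm E\big(\|f-f_0\|_\infty^2\,\big|\,D_n\big)\le n^{o(1)}\epsilon_{n,\beta}^2,\qquad\inf_t\sigma^2(t)\ge n^{-o(1)}\epsilon_{n,\beta}^2.
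$$
The conclusion follows as in Theorem 2. $\square$

Theorem 1 applies to every hierarchical prior that meets its conditions, but not to priors chosen from the data. It therefore does not decide Ghosal's heuristic for the empirical Bayes band. Nor does it concern bands whose constant width is a posterior quantile of $\|f-\hat f\|_\infty$. One uncertain coefficient can make that quantile large, whereas wide error bars at every point need uncertainty in many coefficients at once.

Some questions remain open. For $\alpha<1/4$, Theorem 1 holds, but we have not shown that its range of $\beta$ is exact. The constant $L$ in its proof grows as $\beta$ approaches $2s$, and the boundary for a fixed $L$ is not determined here. The priors in Theorems 2 and 3 depend on $n$ and serve to locate the boundary; we have not optimized their inflation factors. Finally, Lemma 1 uses Gaussian noise, and a counterpart for density estimation would need a different way of adding undetectable noise to the data.

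**References**

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34** 202–228.

Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.* **49** 3482–3509.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** 903–923.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27** 1119–1140.

Ghosal, S. (2015). Discussion of "Frequentist coverage of adaptive nonparametric Bayesian credible sets". *Ann. Statist.* **43** 1455–1462.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38** 1122–1170.

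Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43** 2259–2295.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.* **28** 298–335.

Ray, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **45** 2511–2536.

Robins, J. and van der Vaart, A. W. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

Ročková, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.

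Sniekers, S. and van der Vaart, A. W. (2020). Adaptive Bayesian credible bands in regression with a Gaussian process prior. *Sankhyā A* **82** 386–425.

Szabó, B. (2014). On Bayesian based adaptive confidence sets for linear functionals. arXiv:1412.0459.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015a). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015b). Rejoinder. *Ann. Statist.* **43** 1463–1470.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *Ann. Statist.* **44** 1069–1102.

Yoo, W. W. and van der Vaart, A. W. (2017). The Bayes Lepski's method and credible bands through volume of tubular neighborhoods. arXiv:1711.06926.
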